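\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{Span}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{x^*}
\newcommand{\I}{\mathbf I}
\newcommand{\CC}{\mathbf C}

\title{Conjugacy or acceleration: The price of reducing to\\ conjugate gradient with a short memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The IMRO-2D method of Karimi and Vavasis remembers one step and coincides with linear conjugate gradient (LCG) on unregularized least squares. We ask whether any method with a short memory that reduces to LCG can also be accelerated. For the $O(1/k^2)$ bound the answer is yes, and one step of memory suffices. For the accelerated linear rate the answer is no. For every $m$ and every condition number $\kappa>m+2$ we construct a least squares problem in Hilbert space, with an arbitrarily small smooth convex regularizer, on which every method that remembers $m$ steps and reduces to LCG has asymptotic convergence factor exactly $\big(\frac{\kappa-m-2}{\kappa+m+2}\big)^2$. The update rule is arbitrary, and may use the iteration counter and the constants of smoothness and strong convexity. For $m=o(\sqrt\kappa)$ the resulting iteration count is asymptotically sharp within a factor of two. The accelerated rate is attainable if and only if $m=\Omega(\sqrt\kappa)$.
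\end{abstract}

%%%%%%%
\section{Introduction}
Many problems in signal recovery and statistics have the form
\begin{equation}\label{RLS}
\min_x\ f(x):=\tfrac12\|Ax-b\|^2+\lambda p(x),
\end{equation}
where $p$ is a convex regularizer. For $\lambda=0$ the standard solver is linear conjugate gradient (LCG) \cite{HS}. If the spectrum of $A^tA$ lies in $[\mu,L]$ and $\kappa=L/\mu$, its iterates satisfy
\begin{equation}\label{cgrate}
f(x^k)-f(\xs)\le 4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}\big(f(x^0)-f(\xs)\big).
\end{equation}
For $\lambda>0$, comparable guarantees come from Nesterov's acceleration \cite{Nes}. It gives
\begin{equation}\label{sub}
f(x^k)-f(\xs)=O\big(L\|x^0-\xs\|^2/k^2\big)
\end{equation}
for convex problems, and
\begin{equation}\label{lin}
f(x^k)-f(\xs)=O\big((1-1/\sqrt\kappa)^k\big)
\end{equation}
for strongly convex ones.

Karimi and Vavasis \cite{IMRO} approach \eqref{RLS}, with $p=\|\cdot\|_1$, from both sides. Their method IMRO-2D fits an ``identity minus rank one'' model to the smooth term on the plane spanned by the gradient and the previous step. They prove that it generates the LCG iterates when $\lambda=0$, and they propose extending it to other smooth functions by measuring the curvature in that plane. A separate scheme of theirs, FIMRO, satisfies \eqref{sub} by means of an estimate sequence. Neither scheme is shown to have both properties. This raises the following question.
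\begin{quote}
Can a method be accelerated if, like IMRO-2D, it remembers only its last few iterates and reduces to LCG on quadratics?
\end{quote}

We study the question for smooth objectives, so a regularizer is treated as part of $f$. The two kinds of acceleration turn out to give opposite answers. The bound \eqref{sub} can be had with the memory of IMRO-2D (Theorem \ref{thm:sub}). The bound \eqref{lin} cannot be had with any fixed memory. Our main result, Theorem \ref{thm:main}, gives for every $\lambda>0$ a single instance of \eqref{RLS} on which \emph{all} methods that remember $m$ steps and reduce to LCG generate the same sequence, with
\[
\frac{f(x^{k+1})-f(\xs)}{f(x^k)-f(\xs)}=\left(\frac{\kappa-m-2}{\kappa+m+2}\right)^2\qquad\text{for all large }k.
\]
Short memory alone is not the cause, since Nesterov's method attains \eqref{lin} and remembers one step. The cause is the agreement with LCG. On our instance, every short stretch of the run is exactly a stretch of an LCG run on some quadratic with the same $\mu$ and $L$, so the method is never free to change course.

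Section \ref{sec:not} fixes the notation and the class of methods, and Section \ref{sec:rel} reviews earlier work. The method satisfying \eqref{sub} is given in Section \ref{sec:alg}. We prove the lower bound in Section \ref{sec:low} and its sharpness in Section \ref{sec:sharp}. Section \ref{sec:con} concludes.

%%%%%%%
\section{Notation}\label{sec:not}
The underlying space $\mathcal H$ is a real separable Hilbert space. It has infinite dimension in the lower bounds, and the case of $\mathbb R^n$ is discussed after Theorem \ref{thm:main}. We write $\CC_L$ for the convex functions on $\mathcal H$ with $L$-Lipschitz gradient, and $\CC_{\mu,L}$ for those that are also $\mu$-strongly convex. A minimizer is denoted by $\xs$, and
\[
g^k=\nabla f(x^k),\qquad \eps_k=f(x^k)-f(\xs).
\]
Every $f\in\CC_L$ satisfies \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{coco}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .
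\end{equation}

For a quadratic $f\in\CC_{\mu,L}$, the LCG iterate $x^{k+1}$ is the minimizer of $f$ on $x^0+\spn\{g^0,\dots,g^k\}$. Equivalently, it is found by an exact line search from $x^k$ along $q^k$, where
\[
q^0=-g^0,\qquad q^k=-g^k+\frac{\|g^k\|^2}{\|g^{k-1}\|^2}\,q^{k-1}.
\]

Let $m\ge1$. At iteration $k$ the \emph{stored iterates} are the $x^j$ with $\max(0,k-m)\le j\le k$. Let $\mathcal X^k$ be their affine hull, and let
\[
\mathcal A^k=\mathcal X^k+\spn\{\nabla f(y):y\in\mathcal X^k\}.
\]

\begin{dfn}\label{def:mem}
A method has \emph{memory $m$} if $x^{k+1}$ is a function of $k$, the stored iterates, the restriction of $\nabla f$ to $\mathcal X^k$, and the restriction of $f$ to $\mathcal A^k$. This function is arbitrary and may depend on $\mu$ and $L$.
\end{dfn}

\begin{dfn}
A method is \emph{CG-consistent} if, for every quadratic in $\CC_{\mu,L}$ and every starting point, it generates the LCG iterates until the minimizer is reached.
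\end{dfn}

Definition \ref{def:mem} allows unlimited work inside $\mathcal A^k$, such as line searches, subspace minimization, and measuring curvature. It requires neither descent nor $x^{k+1}\in\mathcal A^k$. The smooth extension of IMRO-2D is CG-consistent with memory one. So are the Fletcher--Reeves and Polak--Ribi\`ere methods with exact line search \cite{NW}, also when they are restarted on a loss of orthogonality as in \cite{P77}. With exact line search, L-BFGS with $m$ pairs is CG-consistent with memory $m$. Nesterov's method,
\[
y=x^k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x^k-x^{k-1}),\qquad x^{k+1}=y-\frac1L\nabla f(y),
\]
has memory one but is not CG-consistent.

%%%%%%%
\section{Related Work}\label{sec:rel}
Several particular CG-consistent methods are known to be slow. Crowder and Wolfe \cite{CW} and Powell \cite{P76} showed that a wrong initial direction can reduce the CG recurrence to linear convergence on a quadratic. The stationary regimes used in Section \ref{sec:low} are in the spirit of the spiral example of \cite{CW}. Nemirovsky and Yudin \cite{NY} showed that classical nonlinear CG methods are not optimal on $\CC_{\mu,L}$. Das Gupta, Freund, Sun and Taylor \cite{DFST} computed worst cases for two of these methods. Greenbaum \cite{Gr} interpreted slightly perturbed CG recurrences as exact ones for a different matrix, an idea that we use one window at a time.

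The closest result that we know is due to Kuruzov, Dorofeev and Gasnikov \cite{KDG}, who study how the choice of stored directions affects methods that minimize exactly over a subspace. For families of such methods they construct a common trajectory with a convergence factor of the form $(1-c/\kappa)^2$. Its steps are multiples of the current gradient, which never happens in LCG after the first step. A method that is free to choose its rule could therefore recognize that trajectory and leave it. All these negative results prescribe what the method does on nonquadratic functions. Ours prescribes only what it does on quadratics, and so it also covers every safeguard or hybrid that is triggered by recent iterates.

On the positive side, Nemirovski's subspace method \cite{NY} and SESOP \cite{NZ} are accelerated by retaining the starting point and a sum of all past gradients. The C+AG method of Karimi and Vavasis \cite{CAG} reduces to LCG and satisfies both \eqref{sub} and \eqref{lin}. It maintains an estimate sequence from the first iteration on. Our results show that some such record of the distant past is necessary for \eqref{lin} and unnecessary for \eqref{sub}. The auxiliary point in the proof of Theorem \ref{thm:sub} is adapted from the analysis of LCG in \cite{KVpot}. Building a hard function by interpolating a prescribed trajectory is the technique of \cite{THG}. Here we interpolate on a union of affine spaces.

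%%%%%%%
\section{A CG-Consistent Method with Memory One}\label{sec:alg}
In this section $f\in\CC_L$ has a minimizer $\xs$. For vectors $g\ne0$ and $g'$, let $\theta(g,g')$ be the point of $[0,1]$ nearest to $\ip{g}{g'}/\|g\|^2$. The method follows a descending line inside the epigraph of $f$ until that line meets the graph. The vector $w^k$ is the displacement per unit of decrease along the previous line.

\begin{alg}\label{alg1}
Given $x^0$, do the following for $k=0,1,\dots$ while $g^k\neq0$.
\begin{enumerate}
\item Put $w^0=0$, and for $k\ge1$ put
\[
w^k=\frac{x^k-x^{k-1}+\theta(g^{k-1},g^k)\,g^{k-1}/L}{f(x^{k-1})-f(x^k)}.
\]
\item Put $\chi_k=1+\ip{g^k}{w^k}$ and $v=w^k-2\chi_kg^k/\|g^k\|^2$.
\item For $t\in[0,1]$, let $\Delta(t)$ be the largest $\Delta\ge0$ such that
\begin{equation}\label{exit}
f(x^k-tg^k/L+\Delta v)\le f(x^k)-\Delta,
\end{equation}
and let $x(t)=x^k-tg^k/L+\Delta(t)v$.
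\item Put $x^{k+1}=x(t_k)$, where $t_k$ is the smallest solution of $t=\theta\big(g^k,\nabla f(x(t))\big)$.
\end{enumerate}
\end{alg}

All trial points lie in $\mathcal A^k$ with $m=1$, and step 4 needs only derivatives in the direction $g^k$. So the method has memory one. We write $\Delta_k=\Delta(t_k)$.

\subsection{Validity of the Method}

\begin{clm}\label{clm:valid}
Algorithm \ref{alg1} is well defined. At iteration $k$ we have $\Delta_k=\eps_k-\eps_{k+1}>0$, $w^{k+1}=v$, and
\begin{equation}\label{chi}
\chi_{k+1}\Delta_k>\frac{\|g^{k+1}\|^2}{2L}.
\end{equation}
\end{clm}
\begin{proof}
We have $\chi_0=1$. Assume inductively that $\chi_k>0$. The pairs $(t,\Delta)\in[0,1]\times[0,\infty)$ satisfying \eqref{exit} form a compact convex set containing $[0,1]\times\{0\}$. Hence $\Delta(t)$ is concave and upper semicontinuous on $[0,1]$, and therefore continuous. The continuous map $t\mapsto\theta(g^k,\nabla f(x(t)))$ of $[0,1]$ into itself then has a smallest fixed point.

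For $t>0$ we have $\Delta(t)>0$ because $f(x^k-tg^k/L)<f(x^k)$. Also $\Delta(0)>0$ because $\ip{g^k}{v}=-1-\chi_k<-1$. Equality holds in \eqref{exit} at $\Delta(t)$, which gives $\Delta_k=\eps_k-\eps_{k+1}$ and $w^{k+1}=v$. By \eqref{coco},
\begin{align*}
\chi_{k+1}\Delta_k&=\Delta_k+\ip{g^{k+1}}{x^{k+1}-x^k}+\frac{t_k}{L}\ip{g^{k+1}}{g^k}\\
&\ge\frac1{2L}\Big(\|g^{k+1}\|^2+\|g^k\|^2-2(1-t_k)\ip{g^{k+1}}{g^k}\Big).
\end{align*}
Since $t_k=\theta(g^k,g^{k+1})$, we have $(1-t_k)\ip{g^{k+1}}{g^k}\le\|g^k\|^2/4$. This proves \eqref{chi}, and in particular $\chi_{k+1}>0$.
\end{proof}

\begin{clm}
Algorithm \ref{alg1} is CG-consistent.
\end{clm}
\begin{proof}
Let $f$ be a strongly convex quadratic. Suppose that $x^0,\dots,x^k$ are LCG iterates and, if $k\ge1$, that $w^k=2q^{k-1}/\|g^{k-1}\|^2$. Then $\chi_k=1$ and $v=2q^k/\|g^k\|^2$. The LCG step $\alpha q^k$ lowers $f$ by $\Delta=\alpha\|g^k\|^2/2$, so this step equals $\Delta v$. Thus $0$ and $\Delta$ are the two solutions of \eqref{exit} with equality at $t=0$, and $x(0)$ is the next LCG iterate. Its gradient is orthogonal to $g^k$, so $t_k=0$.
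\end{proof}

\subsection{Convergence of the Method}

\begin{thm}\label{thm:sub}
The iterates of Algorithm \ref{alg1} satisfy
\[
f(x^k)-f(\xs)\le\frac{32L\|x^0-\xs\|^2}{(k+4)^2}.
\]
\end{thm}
\begin{proof}
We may assume $g^k\ne0$. Put $R=\|x^0-\xs\|$, $y^j=x^j-t_jg^j/L$ and $z^j=x^j+\eps_jw^j$. By Claim \ref{clm:valid}, for $j\le k$,
\[
z^{j+1}=y^j+\eps_jw^{j+1}=z^j-\alpha_jg^j,\qquad \alpha_j=\frac{t_j}L+\frac{2\eps_j\chi_j}{\|g^j\|^2}>0.
\]
Inequality \eqref{coco} gives $\ip{g^j}{x^j-\xs}\ge\eps_j+\|g^j\|^2/(2L)$. It follows that $\|y^j-\xs\|\le\|x^j-\xs\|$, and also that
\[
2\ip{g^j}{z^j-\xs}\ge2\eps_j\chi_j+\|g^j\|^2/L\ge\alpha_j\|g^j\|^2.
\]
Hence $\|z^{j+1}-\xs\|\le\|z^j-\xs\|$. The point $x^{j+1}$ lies on the segment from $y^j$ to $z^{j+1}$. By induction all these points are within distance $R$ of $\xs$, so $\eps_j\|w^{j+1}\|\le2R$. In terms of
\[
Y_j=(2LR^2/\eps_j)^{1/2},\qquad Z_j=(LR\|w^{j+1}\|)^{1/2},
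\]
this says $Z_j\le Y_j$. The sequence $Y_j$ increases, and $Y_0\ge2$ because $\eps_0\le LR^2/2$.

For $1\le j\le k$, step 2 and \eqref{chi} give
\[
\|w^{j+1}\|^2-\|w^j\|^2=\frac{4\chi_j}{\|g^j\|^2}\ge\frac{2}{L\Delta_{j-1}}.
\]
So $Z_j$ increases too, and
\[
1\le\big(Y_{j-1}^{-2}-Y_j^{-2}\big)\big(Z_j^4-Z_{j-1}^4\big)\le8\,\frac{Y_j^2}{Y_{j-1}^2}\,(Y_j-Y_{j-1})(Z_j-Z_{j-1}).
\]
If the last two factors summed to less than $1/2$, the right side would be less than $8\cdot\frac{25}{16}\cdot\frac1{16}<1$. Therefore $Y_j+Z_j$ grows by at least $1/2$ per step. This yields $2Y_k\ge2+k/2$, which is the stated bound.
\end{proof}

%%%%%%%
\section{A Lower Bound for All CG-Consistent Methods}\label{sec:low}
Throughout this section
\[
N=m+2<\kappa,\qquad \rho=\frac{\kappa-N}{\kappa+N},\qquad\text{so that}\quad\frac{1+\rho}{1-\rho}=\frac\kappa N.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to constants depending only on $N$ and $\kappa$. Let $\omega$ be normalized arc length on the unit circle $\mathbb T$, and let
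\[
P_r(\zeta)=\frac{1-r^2}{|1-r\zeta|^2}
\]
be the Poisson kernel.

The idea is as follows. In a stationary LCG run whose steps shrink by the factor $r$, the unit search directions have inner products $r^{|i-j|}$. These are the moments of $P_r\,d\omega$. The curvature at frequency $\zeta$ is proportional to $1/P_r(\zeta)$, so the condition number is $\big(\frac{1+r}{1-r}\big)^2$, in agreement with \eqref{cgrate}. A method with memory $m$ can check only $N$ of the moments. This lets us remove the frequencies of least curvature, and the condition number drops below $N\frac{1+r}{1-r}$. We then steer the method into this regime by raising $r$ very slowly from $0$ to $\rho$.

We use two published results.

\medskip\noindent
\textbf{Tur\'an--Nazarov inequality} \cite{Naz}. There is an absolute constant $C_0\ge1$ with the following property. If a polynomial $\sum c_i\zeta^i$ has at most $n$ nonzero coefficients, and $E\subset\mathbb T$ is measurable with $\omega(E)>0$, then
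\[
\sum|c_i|\le\big(C_0/\omega(E)\big)^{n-1}\sup_{\zeta\in E}\Big|\sum c_i\zeta^i\Big|.
\]

\noindent
\textbf{Convex extension theorem} \cite[Theorem 2.4]{AGM}. Let $\mathcal W$ be any subset of a Hilbert space $\mathcal H$. Suppose that $p_0:\mathcal W\to\mathbb R$ and $p_1:\mathcal W\to\mathcal H$ satisfy
\begin{equation}\label{CW}
p_0(x)-p_0(y)-\ip{p_1(y)}{x-y}\ge\tfrac12\|p_1(x)-p_1(y)\|^2\qquad(x,y\in\mathcal W).
\end{equation}
Then there is $p\in\CC_1$ with $p=p_0$ and $\nabla p=p_1$ on $\mathcal W$.

\subsection{Finding the Spectral Measures}
The measures below are averages of Szeg\H o quadrature rules \cite{JNT} for the Poisson kernel. We verify their properties directly.

\begin{lem}\label{lem:meas}
There are a number $\gamma\in(1/N,1]$ and probability measures $\nu_r$ on $\mathbb T$, for $0\le r\le\rho$, such that:
\begin{enumerate}
\item[(a)] $\int\zeta^t\,d\nu_r=r^{|t|}$ for all integers $|t|\le N$;
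\item[(b)] $\gamma\le1/P_r\le\kappa/N$ on the support of $\nu_r$;
\item[(c)] $\|c\|_2\le C\,\|\sum c_i\zeta^i\|_{L^2(\nu_r)}$ for every polynomial with at most $2N+2$ nonzero coefficients.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\beta_r(\zeta)=\zeta^N(\zeta-r)/(1-r\zeta)$ maps $\mathbb T$ to itself. Suppose $\beta_r(\zeta)=-1$, where $\zeta=e^{\mathrm i\vartheta}$. Taking imaginary parts in $(\zeta-r)/(1-r\zeta)=-\zeta^{-N}$ gives
\[
P_r(\zeta)\sin\vartheta=\sin N\vartheta.
\]
So $P_r(\zeta)<N$ if $\zeta\ne\pm1$. The point $\zeta=1$ does not occur since $\beta_r(1)=1$, and $P_r(-1)\le1$. Thus $P_r(\zeta)<N$ on the compact set $\{(r,\zeta)\in[0,\rho]\times\mathbb T:\beta_r(\zeta)=-1\}$. By compactness there are $\gamma\in(1/N,1]$ and a closed arc $J$ around $-1$, with $\tau=\omega(J)>0$, such that $P_r\le1/\gamma$ on $\beta_r^{-1}(J)$ for all $r\in[0,\rho]$. Define
\[
d\nu_r=\tau^{-1}\,\mathbf 1_{\beta_r^{-1}(J)}\,P_r\,d\omega.
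\]
Since $1/P_r\le(1+r)/(1-r)$ everywhere, (b) holds.

Let $|t|\le N$ and $n\ge1$. The function $\zeta^t\beta_r^n$ is analytic on the closed disc and vanishes at $r$. By Poisson's formula, $\int\zeta^t\beta_r^nP_r\,d\omega=0$. Complex conjugation gives the same for $n\le-1$, and for $n=0$ the integral is $r^{|t|}$. Hence the image of the measure $\zeta^tP_r\,d\omega$ under $\beta_r$ has the Fourier coefficients of $r^{|t|}\omega$, and so equals it. Evaluating both on $J$ proves (a). The case $t=0$ shows that $\nu_r$ has mass one.

For (c), Chebyshev's inequality shows that the modulus of the polynomial is at most $\sqrt2$ times its $L^2(\nu_r)$ norm on a set $E$ with $\nu_r(E)\ge1/2$. The density of $\nu_r$ is at most $N/\tau$, so $\omega(E)\ge\tau/(2N)$. Now apply the Tur\'an--Nazarov inequality.
\end{proof}

\subsection{Finding the Search Directions}
Let $M$ be a large integer. For $i\ge0$ put
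\[
r_i=\min(i/M^2,\rho),\qquad s_i=r_1r_2\cdots r_i .
\]
Thus $r_0=0$ and $s_0=1$. Note that $|r_i-r_j|\le1/M$ whenever $|i-j|\le M$. Quantities with a negative index are taken to be zero.

\begin{lem}\label{lem:dir}
For all sufficiently large $M$ there are unit vectors $e_0,e_1,\ldots\in\mathcal H$ and a self-adjoint operator $Q$ with $\gamma\I\preceq Q\preceq(\kappa/N)\I$ such that:
\begin{enumerate}
\item[(a)] $\ip{e_i}{e_j}=s_j/s_i$ whenever $i\le j\le i+N$;
\item[(b)] $\displaystyle\Big\|Qe_i-\frac{(1+r_i^2)e_i-r_i(e_{i-1}+e_{i+1})}{1-r_i^2}\Big\|=O(M^{-1/2})$ for all $i$;
\item[(c)] $\|a\|_1\le C\,\|\sum a_ie_i\|$ for every finitely supported real sequence $a$ such that $c_i=a_i-r_ia_{i-1}$ is nonzero for at most $2N+2$ indices.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal H_1=\bigoplus_{n\ge0}L^2(\nu_{r_n})$. The functions are complex valued, and we use the real part of the usual inner product. Let $Q$ act on the $n$th summand as multiplication by $1/P_{r_n}$. Let $\tilde e_i$ be the unit vector whose $n$th component is $M^{-1/2}\zeta^i$ for $i\le n<i+M$ and zero otherwise.

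\emph{Proof of (a).} Let $K$ be the infinite symmetric matrix with $K_{ij}=s_j/s_i$ for $i\le j$. By Lemma \ref{lem:meas}(a), for $i\le j\le i+N$,
\[
\ip{\tilde e_i}{\tilde e_j}=\frac1M\sum_{n=j}^{i+M-1}r_n^{\,j-i}=r_{i+1}\cdots r_j+O(1/M)=K_{ij}+O(1/M).
\]
Put $D_{ij}=K_{ij}-\ip{\tilde e_i}{\tilde e_j}$ for $|i-j|\le N$, and $D_{ij}=0$ otherwise. The band matrix $D$ has operator norm $O(1/M)$.

The matrix $K$ is uniformly positive definite. To see this, let $a$ be finitely supported and put $T_i=\sum_{j\ge i}a_js_j/s_i$. Then $a_i=T_i-r_{i+1}T_{i+1}$, so $\|a\|_2\le2\|T\|_2$. The telescoping identity $\sum_{i\le j}(1-r_i^2)/s_i^2=1/s_j^2$ gives
\[
a^tKa=\sum_i(1-r_i^2)T_i^2\ge\frac{1-\rho^2}4\|a\|_2^2 .
\]
So there is $\delta=O(1/M)$, with $0<\delta<1/2$, for which $\delta K+(1-\delta)D$ is positive semidefinite. This matrix is the Gram matrix of vectors $e_i'$ in a separable Hilbert space $\mathcal H_2$, and $\|e_i'\|^2=\delta$. Identify $\mathcal H$ with $\mathcal H_1\oplus\mathcal H_2$, let $Q$ be the identity on $\mathcal H_2$, and put
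\[
e_i=\sqrt{1-\delta}\,\tilde e_i+e_i'.
\]
Then (a) holds exactly, and $\|e_i-\tilde e_i\|=O(M^{-1/2})$. The bounds on $Q$ follow from Lemma \ref{lem:meas}(b).

\emph{Proof of (b).} It suffices to prove (b) with $\tilde e$ in place of $e$. For $i+1\le n\le i+M-2$, the $n$th component of the difference is
\[
M^{-1/2}\zeta^i\big(1/P_{r_n}-1/P_{r_i}\big)=O(M^{-3/2}).
\]
At most four other components are nonzero, and each of them is $O(M^{-1/2})$.

\emph{Proof of (c).} We have $\|a\|_1\le\|c\|_1+\rho\|a\|_1$, and $c$ is sparse, so $\|a\|_1\le C\|c\|_2$. For $n\ge0$ put
\[
U_n=\sum_{n-M<i\le n}a_i\zeta^i,\qquad V_n=\sum_{n-M<i\le n}c_i\zeta^i .
\]
The $n$th component of $\sum a_i\tilde e_i$ is $M^{-1/2}U_n$. On $\mathbb T$ we have
\[
|V_n-(1-r_n\zeta)U_n|\le\eta_n:=|a_{n-M}|+|a_n|+\frac1M\sum_{n-M<i\le n}|a_{i-1}|,
\]
and $\|\eta\|_2\le\|\eta\|_1\le3\|a\|_1$. Each $c_i$ occurs in exactly $M$ of the polynomials $V_n$. Lemma \ref{lem:meas}(c) therefore gives
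\[
\sqrt M\,\|c\|_2\le C\Big(\sum_n\|V_n\|^2_{L^2(\nu_{r_n})}\Big)^{1/2}\le C\Big(2\sqrt M\,\Big\|\sum a_i\tilde e_i\Big\|+3\|a\|_1\Big).
\]
Thus $\|a\|_1\le C\|\sum a_i\tilde e_i\|+CM^{-1/2}\|a\|_1$. For large $M$ the last term is absorbed on the left. Finally, $\|\sum a_i\tilde e_i\|\le\sqrt2\,\|\sum a_ie_i\|$.
\end{proof}

\subsection{Finding the Regularizer}
We prescribe the iterates, their gradients, and the change of gradient per unit step by
\begin{equation}\label{traj}
x^k=\sum_{i<k}s_ie_i,\qquad g^k=-\frac{s_k}{1-r_k^2}(e_k-r_ke_{k-1}),\qquad h_k=\frac{g^{k+1}-g^k}{s_k}.
\end{equation}
From Lemma \ref{lem:dir}(a) we get, for $i\ge0$,
\begin{equation}\label{ge}
\ip{g^k}{e_i}=\begin{cases}0&\text{if }k-N\le i<k,\\ -s_i&\text{if }k\le i<k+N.\end{cases}
\end{equation}
Consequently, nearby directions are conjugate:
\begin{equation}\label{conj}
\ip{h_i}{e_i}=1,\qquad\ip{h_j}{e_i}=0\quad\text{if }0<|i-j|<N.
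\end{equation}
Moreover,
\[
h_k=\frac{e_k-r_ke_{k-1}}{1-r_k^2}-\frac{r_{k+1}(e_{k+1}-r_{k+1}e_k)}{1-r_{k+1}^2},
\]
so Lemma \ref{lem:dir}(b) gives
\begin{equation}\label{hQ}
\|h_k-Qe_k\|=O(M^{-1/2}).
\end{equation}

Call a real sequence $\xi$ \emph{$k$-admissible} if $\xi_i=s_i$ for $i\le k-N$ and $\xi_i=0$ for $i>k$. The corresponding points $\sum\xi_ie_i$ form the affine space
\begin{equation}\label{window}
\mathcal W^k=x^l+\spn\{e_l,\dots,e_k\},\qquad l=\max(0,k-N+1).
\end{equation}
The next lemma produces a function that is exactly quadratic on each $\mathcal W^k$.

\begin{lem}\label{lem:fun}
Let $0<\lambda<\gamma$. For all sufficiently large $M$ there is a function $f$ of the form \eqref{RLS}, with $A^tA=Q-\frac\lambda2\I$ and $p\in\CC_1$, such that
\begin{equation}\label{jet}
f(x)=\frac12\sum_{i\ge0}(\xi_i-s_i)^2,\qquad\nabla f(x)=g^0+\sum_i\xi_ih_i
\end{equation}
whenever $x=\sum\xi_ie_i$ and $\xi$ is $k$-admissible for some $k\ge0$.
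\end{lem}
\begin{proof}
Let $\mathcal W=\bigcup_k\mathcal W^k$. Consider $x=\sum\xi_ie_i$ and $y=\sum\xi_i'e_i$, where $\xi$ is $k$-admissible, $\xi'$ is $k'$-admissible, and $k'\le k$. Put $a=\xi-\xi'$.

Outside the $N+1$ indices $k-N<i\le k+1$, the number $\xi_i-r_i\xi_{i-1}$ equals $1$ for $i=0$ and $0$ for $i>0$. The analogous statement holds for $\xi'$. So Lemma \ref{lem:dir}(c) applies to $a$ and gives
\begin{equation}\label{chord}
\|a\|_1\le C\|x-y\|.
\end{equation}
In particular, a point of $\mathcal W$ determines its admissible sequence. The right sides in \eqref{jet} thus define functions $\varphi(x)$ and $G(x)$ on $\mathcal W$. On $\mathcal W^k$ we have $G(x)=g^l+\sum_{j=l}^k\xi_jh_j$, so \eqref{ge} and \eqref{conj} give
\begin{equation}\label{partial}
\ip{G(x)}{e_i}=\xi_i-s_i\qquad\text{for }x\in\mathcal W^k,\quad k-N<i\le k .
\end{equation}

We now move from $y$ to $x$ one coordinate at a time. Suppose $a_i\ne0$, so that $k'-N<i\le k$. The sequence $(\xi_0,\dots,\xi_{i-1},\xi_i',\xi_{i+1}',\dots)$ is $n$-admissible for $n=\max(i,k')$, and $n-N<i\le n$. Applying \eqref{partial} to this sequence gives
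\[
\xi_i'-s_i=\Big\langle G(y)+\sum_{j<i}a_jh_j,\ e_i\Big\rangle.
\]
Since $\varphi(x)-\varphi(y)=\sum_i\big(a_i(\xi_i'-s_i)+\frac12a_i^2\big)$, it follows that
\[
\varphi(x)-\varphi(y)-\ip{G(y)}{x-y}=\sum_{j<i}a_ia_j\ip{h_j}{e_i}+\frac12\sum_ia_i^2\ip{h_i}{e_i}.
\]
Replace each $h_j$ by $Qe_j$, both here and in $G(x)-G(y)=\sum a_jh_j$. By \eqref{hQ} and \eqref{chord},
\begin{align}
\|G(x)-G(y)-Q(x-y)\|&=O(M^{-1/2})\|x-y\|,\label{w1}\\
\varphi(x)-\varphi(y)-\ip{G(y)}{x-y}&=\tfrac12\ip{x-y}{Q(x-y)}+O(M^{-1/2})\|x-y\|^2.\label{w2}
\end{align}
The left side of \eqref{w2} and the same expression with $x$ and $y$ exchanged add up to $\ip{G(x)-G(y)}{x-y}$. By \eqref{w1}, then, \eqref{w2} holds for all $x,y\in\mathcal W$ in either order.

Let $A=(Q-\frac\lambda2\I)^{1/2}$ and $b=A\sum_is_ie_i$. On $\mathcal W$ define
\[
p_0(x)=\frac{\varphi(x)-\frac12\|Ax-b\|^2}{\lambda},\qquad p_1(x)=\frac{G(x)-A^t(Ax-b)}\lambda .
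\]
By \eqref{w2}, the left side of \eqref{CW} is at least $\big(\frac14-\frac{C}{\lambda\sqrt M}\big)\|x-y\|^2$. By \eqref{w1}, its right side is at most $\frac12\big(\frac12+\frac{C}{\lambda\sqrt M}\big)^2\|x-y\|^2$. So \eqref{CW} holds for large $M$, and the extension theorem supplies $p$.
\end{proof}

\subsection{Validity of the Construction}
Fix $\mu\in(1/N,\gamma)$ and $L=\kappa\mu$. Take $\lambda\in(0,\gamma)$ so small that
\begin{equation}\label{slack}
\mu<\mu':=\gamma-\lambda/2,\qquad L':=\kappa/N+\lambda/2<L .
\end{equation}
The function $f$ of Lemma \ref{lem:fun} belongs to $\CC_{\mu',L'}$ and satisfies $\nabla f(x^k)=g^k$. We show that a method with memory $m$ can never tell it from a quadratic.

\begin{lem}\label{lem:mimic}
For every $k\ge0$ there are a quadratic $\hat f\in\CC_{\mu,L}$ and an LCG run $\hat x^0,\dots,\hat x^{k+1}$ on $\hat f$ such that:
\begin{enumerate}
\item[(a)] $\hat x^j=x^j$ for $\max(0,k-m)\le j\le k+1$;
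\item[(b)] $\nabla\hat f=\nabla f$ on $\mathcal X^k$, and $\hat f=f$ on $\mathcal A^k$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $l$ be as in \eqref{window}, and let $V=\spn\{e_l,\dots,e_k\}$. These vectors are independent, since their Gram matrix is a principal submatrix of $K$. We keep them and replace the earlier history.

Choose orthonormal vectors $v_0,\dots,v_{l-1}$ orthogonal to $V$, and a number $\eta\in(0,1)$. Put $\hat e_i=e_i$ and $\hat s_i=s_i$ for $l\le i\le k$. For $i=l-1,\dots,0$ put
\[
\hat e_i=\eta\,\hat e_{i+1}+\sqrt{1-\eta^2}\,v_i,\qquad\hat s_i=\hat s_{i+1}/\eta .
\]
Then $\ip{\hat e_i}{\hat e_j}=\hat s_j/\hat s_i$ for \emph{all} $0\le i\le j\le k$. Let $\hat V$ be the span of the $\hat e_i$, which does not depend on $\eta$. Define
\[
\hat x^0=x^l-\sum_{i<l}\hat s_i\hat e_i,\qquad\hat x^j=\hat x^0+\sum_{i<j}\hat s_i\hat e_i,
\]
so that (a) holds. For $w\perp\hat V$ let
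\[
\hat f\Big(\hat x^0+\sum_{i\le k}\xi_i\hat e_i+w\Big)=\frac12\sum_{i\le k}(\xi_i-\hat s_i)^2+\frac12\|w\|^2+f(x^{k+1}).
\]
By \eqref{jet}, $\hat f=f$ on $\mathcal W^k$.

As $\eta\to0$, the Hessian of $\hat f$ converges in norm to the direct sum of the Hessian of $f|_{\mathcal W^k}$ on $V$ and the identity on $V^\perp$. The spectrum of this limit lies in $[\mu',L']$. By \eqref{slack}, $\hat f\in\CC_{\mu,L}$ for small $\eta$.

Put $\hat r_0=0$ and $\hat r_j=\hat s_j/\hat s_{j-1}$. For $j\le k$, the gradient $\nabla\hat f(\hat x^j)$ is the vector in $\hat V$ whose inner product with $\hat e_i$ is $0$ for $i<j$ and $-\hat s_i$ for $j\le i\le k$. The computation that gave \eqref{ge} identifies this vector as
\begin{equation}\label{ghat}
\nabla\hat f(\hat x^j)=-\frac{\hat s_j}{1-\hat r_j^2}(\hat e_j-\hat r_j\hat e_{j-1}).
\end{equation}
Hence the gradients at $\hat x^0,\dots,\hat x^j$ span the same space as $\hat e_0,\dots,\hat e_j$. The minimizer of $\hat f$ on $\hat x^0$ plus that space is $\hat x^{j+1}$. So the $\hat x^j$ are the LCG iterates.

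Finally, either $l=0$, or every stored index satisfies $j\ge k-m=l+1$. In both cases \eqref{ghat} and \eqref{traj} show that $\nabla\hat f(x^j)=g^j\in V$ at each stored iterate. Both $\nabla\hat f$ and $\nabla f$ are affine on $\mathcal W^k\supset\mathcal X^k$. So they agree on $\mathcal X^k$ and take values in $V$ there. It follows that $\mathcal A^k\subset\mathcal W^k$, which proves (b).
\end{proof}

\begin{thm}\label{thm:main}
Let $m\ge1$, let $0<\mu<L$ with $\kappa=L/\mu>m+2$, and let $\lambda>0$. There are an operator $A$ with $\mu\I\preceq A^tA\preceq L\I$, a vector $b$, and a function $p\in\CC_1$ such that
\[
f(x)=\tfrac12\|Ax-b\|^2+\lambda p(x)
\]
belongs to $\CC_{\mu,L}$ and has the following property. All CG-consistent methods with memory $m$, started at $x^0=0$, generate the same sequence, and for all large $k$
\[
f(x^{k+1})-f(\xs)=\left(\frac{\kappa-m-2}{\kappa+m+2}\right)^2\big(f(x^k)-f(\xs)\big)>0 .
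\]
\end{thm}
\begin{proof}
The conclusion of Lemma \ref{lem:mimic} is preserved when $f$, $\hat f$, $\mu$, $L$ and $\lambda$ are multiplied by a common positive constant. So we may assume $1/N<\mu<\gamma$. An instance for one value of $\lambda$ is also an instance for any larger value, after $p$ is scaled down. So we may also assume $\lambda<\gamma$ and \eqref{slack}. Take $f$ from Lemma \ref{lem:fun}.

Suppose that a CG-consistent method with memory $m$ has produced the points $x^0,\dots,x^k$ of \eqref{traj}. Run the same method on the quadratic $\hat f$ of Lemma \ref{lem:mimic}, starting at $\hat x^0$. By consistency it produces $\hat x^0,\dots,\hat x^{k+1}$. At iteration $k$, all the data listed in Definition \ref{def:mem} are the same in the two runs. The next iterate on $f$ is therefore $\hat x^{k+1}=x^{k+1}$. By induction, the method generates the sequence \eqref{traj}.

Since $x^k\to\sum_is_ie_i$ and $g^k\to0$, this limit is $\xs$. By \eqref{jet}, $f(\xs)=0$ and $\eps_k=\frac12\sum_{i\ge k}s_i^2$. For $i\ge M^2$ we have $s_{i+1}=\rho s_i>0$, so $\eps_{k+1}=\rho^2\eps_k>0$ for $k\ge M^2$.
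\end{proof}

In this instance $A\xs=b$ and $0\le p(x)\le\frac12\|x-\xs\|^2$, so the regularizer does not even move the solution. When it is dropped, every one of these methods satisfies \eqref{cgrate}.

Like the classical lower bounds of \cite{NY}, Theorem \ref{thm:main} has a counterpart in $\mathbb R^n$ for fewer than $n$ iterations. Restrict $f$ to an $n$-dimensional subspace containing $e_0,\dots,e_{n-2}$ and $\xs$. The proof of Lemma \ref{lem:mimic} uses only $k+1$ dimensions. So every CG-consistent method with memory $m$ on $\mathbb R^n$ generates $x^0,\dots,x^{n-1}$, with the same values $\eps_k$. These values do not depend on $n$.

%%%%%%%
\section{Sharpness of the Lower Bound}\label{sec:sharp}
Consider the sliding-window subspace method
\begin{equation}\label{slide}
x^{k+1}=\arg\min\big\{f(x):x\in x^k+\spn\{x^j-x^k,\ g^j:\max(0,k-m)\le j\le k\}\big\}.
\end{equation}
It has memory $m$. It is CG-consistent, because on a quadratic its search space lies in $x^0+\spn\{g^0,\dots,g^k\}$ and contains the next LCG iterate. Methods of this kind are studied in \cite{NZ,KDG}. The next lemma is a version of Nemirovski's orthogonality argument \cite{NY}, and we include it for the sake of the constant.

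\begin{lem}\label{lem:up}
Let $f\in\CC_{\mu,L}$ and $N=m+2$. For all $k\ge0$ and all integers $T>N$, the iterates of \eqref{slide} satisfy
\[
\eps_{k+T}\le\frac{\kappa+N^2}{\kappa+2N(T-N)}\,\eps_k .
\]
\end{lem}
\begin{proof}
The sequence $\eps_j$ is nonincreasing. Put $d_j=\frac\mu2\|x^j-\xs\|^2$, so that $d_j\le\eps_j$. For $i<j<i+N$, the gradient $g^j$ is orthogonal to $g^i$ and to $x^j-x^i$. Strong convexity gives $\eps_j+d_j\le\ip{g^j}{x^j-\xs}$. Therefore
\[
\sum_{j=i}^{i+N-1}(\eps_j+d_j)\le\Big\langle\sum_{j=i}^{i+N-1}g^j,\ x^i-\xs\Big\rangle\le\frac1{2N\mu}\sum_{j=i}^{i+N-1}\|g^j\|^2+Nd_i .
\]
Sum this over $k+1\le i\le k+T-N$. For each $0\le n<N$, the sum $\sum_i(d_i-d_{i+n})$ telescopes and is at most $n\eps_k$. Each gradient occurs at most $N$ times. Hence
\[
N(T-N)\eps_{k+T}\le\frac1{2\mu}\sum_{j=k+1}^{k+T-1}\|g^j\|^2+\frac{N^2}2\eps_k .
\]
By \eqref{coco} and orthogonality, $\eps_j-\eps_{j+1}\ge(\|g^j\|^2+\|g^{j+1}\|^2)/(2L)$. So the last sum is at most $L(\eps_k-\eps_{k+T})$, and the lemma follows by rearranging.
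\end{proof}

For a given run, let $k(\varepsilon)$ be the first index with $\eps_k\le\varepsilon\eps_0$. Define
\[
\mathcal T_m(\kappa)=\inf\ \sup_{f\in\CC_{\mu,L},\ x^0}\ \limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\ln(1/\varepsilon)},
\]
where the infimum is over CG-consistent methods with memory $m$. Without CG-consistency, \eqref{lin} would bound this quantity by $\sqrt\kappa$ already for $m=1$.

\begin{cor}\label{cor}
Let $\kappa\to\infty$, with $m\ge1$ allowed to depend on $\kappa$. If $m=o(\sqrt\kappa)$, then
\[
(1-o(1))\frac{\kappa}{4(m+2)}\le\mathcal T_m(\kappa)\le(1+o(1))\frac{\kappa}{2(m+2)} .
\]
Moreover, $\mathcal T_m(\kappa)=O(\sqrt\kappa)$ if and only if $m=\Omega(\sqrt\kappa)$.
\end{cor}
\begin{proof}
For $N<\kappa$, Theorem \ref{thm:main} gives
\[
\mathcal T_m(\kappa)\ge\Big(2\ln\frac{\kappa+N}{\kappa-N}\Big)^{-1}\ge\frac{\kappa-N}{4N}.
\]
This proves the lower bound and the necessity of $m=\Omega(\sqrt\kappa)$.

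If $N=o(\sqrt\kappa)$, take $T=\lceil\sqrt\kappa\rceil$ in Lemma \ref{lem:up}. Every $T$ iterations then lower $\ln\eps_k$ by at least $(2-o(1))NT/\kappa$, which proves the upper bound. For any $N$, the choice $T=2N+\lceil\kappa/(2N)\rceil$ halves $\eps_k$. Applying this with memory $\min(m,\lceil\sqrt\kappa\rceil)$ proves sufficiency.
\end{proof}

%%%%%%%
\section{Conclusion}\label{sec:con}
Agreement with LCG on quadratics is compatible with the $O(1/k^2)$ bound at the memory of IMRO-2D. It is compatible with the accelerated linear rate only when the memory covers $\Omega(\sqrt\kappa)$ steps. No restart criterion, test of quadratic behavior, or switch to Nesterov's method can change this if it is based on recent iterates alone.

The lower bound concerns how far back a method can see, and not how much it stores. When $m+2<\sqrt\kappa$, a method that knew $\kappa$ and kept the single number $\|g^0\|$ would eventually notice that our instance is inconsistent with \eqref{cgrate}. The bound is also asymptotic: the slow phase begins after at most $M^2$ iterations, and we have not estimated $M$. Our regularizer is smooth and is accessed as part of $f$, so the theorem says nothing about the proximal treatment of the $\ell_1$ norm in \cite{IMRO}.

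Two questions remain. One is to close the factor of two in Corollary \ref{cor}. The other concerns Algorithm \ref{alg1}, which uses an exact search in a plane and which we have not tested numerically. It would be useful to know whether a bounded number of gradient evaluations per iteration suffices.

\end{document}
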